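# Learning to Optimize with the Wrong Model

Claude

*Autonomous unpublished manuscript*

### Error-correcting shadow-price learning keeps up with every feasible linear plan in compact concave problems

**Abstract.** Shadow-price learning was shown to be asymptotically optimal in linear-quadratic problems, where its linear forecasting model is correct. This paper gives a global guarantee when that model is wrong. The problem is concave, stocks and regressors are bounded, and small changes in the inherited stock can be absorbed within a period. The agent regresses her shadow price on $d$ variables that include the stock she chooses. She also corrects for her past forecast errors and caps her forecasts by experience. Suppose lifetime utility has curvature $\mu>0$ and the discount factor is $\beta$. Then, for every shock sequence and initial belief, her lifetime loss against any given feasible plan that is linear in her regressors is $O\big((d/\mu)\log\frac1{1-\beta}\big)$ as $\beta\to1$. In the worst case, a Bayesian with a correct model cannot improve on this order. Unamended least-squares learning satisfies a long-run version of the guarantee whenever its estimates converge.

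## Outline

1. Introduction
2. Literature
3. Shadow-price learning
4. Learning to optimize in a concave set-up
5. Euler equations and other learning rules
6. Example: a Crusoe economy
7. Example: a Ramsey model and a competitive industry
8. Conclusions

Proofs are in the Appendix.

## 1. Introduction

Evans and McGough (*Learning to Optimize*, 2013; working paper, 2018) ask whether an agent who cannot solve a dynamic program can learn to behave as if she could. Their shadow-price (SP) learner forecasts the marginal value of her stock by a linear regression and looks one period ahead. Their convergence theorem concerns linear-quadratic (LQ) problems and uses a projection facility.

The procedure is meant for nonlinear economies. There the true shadow price is generally not linear, so the regression stays wrong forever. Its dependent variable is computed from the agent's own wrong forecasts, and its sample is generated by her own decisions. How well does she do?

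This paper shows that, in concave problems, the answer need not depend on how well the regression fits. What matters is whether the forecast errors are orthogonal to the regressors. If the stock she chooses is a regressor, those orthogonality conditions are the first-order conditions against switching to any plan that is linear in the regressors.

Ordinary least squares does not guarantee orthogonality in real time. I add an error-correction term and a self-adjusting cap, and prove the following under the concavity and boundedness conditions of Assumption A.

- **A lifetime guarantee** (Theorem 2). On every shock path and from every initial belief, the agent does almost as well as any feasible linear plan, even one selected with hindsight. Lifetime utility is on the scale $1/(1-\beta)$. Apart from a term in the plan's coefficients, her loss is logarithmic in that scale under strong concavity. Otherwise it is of square-root order, up to a logarithm.
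- **Sophistication buys at most a constant factor in the worst case** (Theorem 3). In a family of LQ problems, every procedure loses the same logarithmic order, including optimal Bayesian decision-making.
- **A welfare property of restricted perceptions** (Theorem 4). At a fixed discount factor, the long-run average gain from switching to a feasible linear feedback rule is at most exponentially small in the number of lags in the regression. This also holds for unamended least squares, on paths where it converges.

I do not claim that beliefs converge, or that finitely many regressors give full optimality in a nonlinear problem. For smooth interior problems, Corollary 2 bounds the remaining loss by the squared distance from the optimal plan to a feasible linear one.

## 2. Literature on learning and decision-making with wrong models

- **Evans, Evans and McGough (JEDC, 2022)** study restricted perceptions equilibria of nonlinear models near a steady state. **Evans, Li and McGough (*Local Rationality*, 2022)** apply linear shadow-price forecasting in a calibrated heterogeneous-agent economy. The results here are global and concern welfare.

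- **Cogley and Sargent (IER, 2008)** compare anticipated-utility and Bayesian decisions. **Preston (IJCB, 2005)** has agents plan over an infinite horizon. Theorems 2 and 3 limit what either kind of sophistication can add to a worst-case guarantee.

- **Fairbank and Alonso (arXiv:1107.4606)** show that learning value gradients with an approximating model can diverge. **Satpathy (arXiv:2612.17088)** shows that coarse Q-learning can cycle, and can lose permanently even when its categories admit the optimal policy.

- **Blackwell (Pacific J. Math., 1956), Foster and Vohra (Biometrika, 1998), and Vovk, Takemura and Shafer (AISTATS, 2005)** are the sources of the idea of forcing moment conditions on arbitrary data. **Vovk (ALT, 2005), Gopalan et al. (ITCS, 2023) and Noarov et al. (arXiv:2310.17651)** derive good decisions from such conditions. Perdomo and Recht (arXiv:2506.11848) give a survey. I borrow this logic. In that work actions do not alter later feasible sets, and the outcome is observed and has a known range. Here the agent constructs the outcome from her next forecast, and its boundedness must be proved.

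- **Agarwal et al. (arXiv:1902.08721), Foster and Simchowitz (arXiv:2003.00189) and Simchowitz (arXiv:2006.05910)** design controllers that compete with linear policies under arbitrary disturbances. The last is closest in rate, with polylogarithmic regret for strongly convex costs and known, unconstrained linear dynamics. **Li, Das and Li (arXiv:2010.04891)** obtain roughly square-root regret under fixed affine constraints. **Liu, Yang and Ying (arXiv:2302.02426)** allow changing constraints, which may be violated. I know of no earlier logarithmic bound that covers changing nonlinear convex technologies with constraints that always hold. The settings are not nested, since my agent sees the current payoff function before acting.

Two tools are classical: the support-price inequality of optimal growth theory (see McKenzie, *Handbook of Mathematical Economics*, 1986), and the log-determinant bound for least squares (Lai and Wei, *Annals of Statistics*, 1982).

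## 3. Shadow-price learning

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the Frobenius norm.

The agent enters period $t$ with stock $x_t\in\mathbb R^n$ and chooses $x_{t+1}\in Y$. A *plan* is a sequence in $Y$ starting at a given $x_0\in Y$. Its lifetime utility is

$$U(x)=\sum_{t\ge0}\beta^t r_t(x_t,x_{t+1}),\qquad 0<\beta<1 .$$

Other controls have been maximized out, and $r_t=-\infty$ on infeasible transitions. A plan is *feasible* if $U>-\infty$.

The agent sees $r_t$ at date $t$ and knows nothing about later payoffs or technologies. She also sees a vector $w_t$, which may contain a constant, shocks, lags, or functions of these. No probability law is assumed.

**Assumption A.**

1. $Y\subset X$ are compact and convex, and $X$ contains every point within distance $\delta>0$ of $Y$.
2. Each $r_t:X\times Y\to[-\infty,\infty)$ is concave and upper semicontinuous.
3. After adding constants to payoffs, $0\le\max_{y\in Y}r_t(x,y)\le\bar r$ for all $x\in X$ and all $t$.
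4. The regressors $\phi_t(y)=\sigma(y',w_t')'\in\mathbb R^d$ are bounded, and $\sigma>0$ is chosen so that $|\phi_t(y)|\le1$ on $Y$.

Parts 1 and 3 say that a small loss or windfall can be absorbed within one period. Kinks, borrowing limits and irreversibility are allowed. Write $\ell=\operatorname{diam}Y$.

The problem has *curvature* $\mu\ge0$ if $U(x)+\frac\mu2\|x\|_\beta^2$ is concave over plans, where $\|x\|_\beta^2=\sum_t\beta^t|x_t|^2$. It suffices that each $r_t(x,y)+\frac\mu2|x|^2$ be concave. The value $\mu=0$ is always admissible.

**Decisions.** The agent has a continuous forecast $q_t(y)$ of next period's shadow price, given that she carries forward $y$. She determines $x_{t+1}$ and $q_t=q_t(x_{t+1})$ together, from

$$x_{t+1}\in\arg\max_{y\in Y}\{r_t(x_t,y)+\beta q_t\cdot y\}. \tag{1}$$

Her perceived shadow price $\lambda_t$ is a supergradient at $x_t$ of

$$x\mapsto\max_{y\in Y}\{r_t(x,y)+\beta q_t\cdot y\}. \tag{2}$$

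These are Evans and McGough's two behavioral conditions, written to allow constraints. If either has several solutions, any may be used. Put

$$\phi_t=\phi_t(x_{t+1}),\quad e_t=\lambda_{t+1}-q_t,\quad S_t=I+\sum_{s=0}^t\phi_s\phi_s',\quad G_t=\sum_{s=0}^te_s\phi_s' .$$

Empty sums are zero.

**Estimation.** The agent regresses $\lambda_{s+1}$ directly on $\phi_s$, so she needs no separate transition model. When she decides at $t$, she has observations $s\le t-2$. For an arbitrary initial belief $H_0$ and any $\gamma>0$, her coefficients are

$$H_t=\Big(H_0+\sum_{s=0}^{t-2}\lambda_{s+1}\phi_s'\Big)S_{t-2}^{-1}+\gamma(t+1)\,G_{t-2}S_{t-2}^{-1}. \tag{3}$$

The first term is recursive least squares. The second is the *error correction*: she regresses her own past forecast errors on the same variables and adjusts for the bias she finds. Since $S_{t-2}/(t+1)$ is approximately the sample moment matrix, this resembles a constant-gain adjustment with gain $\gamma$.

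**The cap.** At prices $q$, the value of the stock $y$ above the least valuable stock in $X$ is $v_y(q)=\max_{x\in X}q\cdot(y-x)$. The agent never forecasts a value above the largest she has experienced, starting from an arbitrary $M_0>0$:

$$M_t=\max\{M_0,\ v_{x_s}(\lambda_s):s<t\},$$

$$q_t(y)=\text{the point of }\{q:v_y(q)\le M_t\}\text{ nearest to }H_t\phi_t(y). \tag{4}$$

With one stock, $X=[0,\bar x]$ and positive prices, the cap is simply $qy\le M_t$. It places no restriction on $H_t$ and uses no knowledge of the solution.

Equations (1)–(4) define **error-correcting SP learning**. The agent stores three matrices, one scalar and her latest observations. She does not need to know $\mu$ or $\bar r$.

## 4. Learning to optimize in a concave set-up

A plan $\tilde x$ is **linear** if $\tilde x_{t+1}=x_{t+1}+D\phi_t$ for all $t$, for a fixed matrix $D$. Because $x_{t+1}$ is a regressor, this includes every plan of the form

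$$\tilde x_{t+1}=Kw_t,\qquad\text{for which }\|D\|^2=(n+\|K\|^2)/\sigma^2 .$$

The central quantity is

$$\Phi_T=\operatorname{tr}\big(G_TS_T^{-1}G_T'\big).$$

Apart from the regularizing $I$ in $S_T$, it is the explained sum of squares from regressing the forecast errors on the regressors.

**Theorem 1.** *Under Assumption A, let the path $x$ satisfy (1)–(2) for any bounded sequence of forecasts. Put $\bar\Phi=(1-\beta)\sum_T\beta^T\Phi_T$. For every feasible linear plan and every $\eta>0$,*

$$U(\tilde x)-U(x)\le\frac{\bar\Phi}{2\eta}+\frac\eta2\|D\|^2+\frac{\eta-\mu}2\|\tilde x-x\|_\beta^2 .$$

The unexplained part of the forecast errors does not appear. The task is therefore to keep $\Phi_T$ small. Define

$$\bar M=\max\{M_0,\ \bar r(1+\ell/\delta)\},\qquad B=\max\{\bar M/\delta,\ \|H_0\|\},\qquad \Omega=\log(\bar M/M_0),$$

$$\Psi(u)=B^2\big[(32+10/\gamma)\,d\log u+16\,\Omega^2\big],\qquad \Psi_\beta=\Psi\Big(\frac2{1-\beta}\Big).$$

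The constants $\bar M$, $B$ and $\Omega$ do not depend on $\beta$.

**Theorem 2.** *Under Assumption A, error-correcting SP learning is well defined and its plan $x$ is feasible. On every path, $\Phi_T\le\Psi(T+2)$ for all $T$. For every feasible linear plan,*

$$U(\tilde x)-U(x)\le\sqrt{\Psi_\beta\Big(\|D\|^2+\frac{\ell^2}{1-\beta}\Big)} . \tag{5}$$

*If the problem has curvature $\mu>0$, then also*

$$U(\tilde x)-U(x)\le\frac{\Psi_\beta}\mu+\frac\mu4\|D\|^2-\frac\mu4\|\tilde x-x\|_\beta^2 . \tag{6}$$

The proof has two main steps. First, concavity prevents the record $M_t$ from feeding on itself, even when capital is productive enough to amplify forecasts. Second, $\Phi_T$ can grow quickly only if new errors repeat the bias fitted from old ones. The correction moves the forecast so far in that direction that a bounded shadow price can repeat the bias only slightly.

Three features deserve comment.

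- The bounds measure utility from date zero, so they include all costs of learning.
- They require no stationarity, persistent excitation or E-stability, and they contain no term for misspecification of the shadow price.
- By the last term of (6), a patient agent either stays close to a given linear plan or does better by a margin of order $\|\tilde x-x\|_\beta^2$.

The logarithm cannot be removed.

**Theorem 3.** *Fix $d\ge2$ and $\mu\in(0,1]$. There is a family of stochastic LQ problems with curvature $\mu$, satisfying Assumption A with $(n,\delta,\ell,\bar r)=(1,1,2,6)$, whose optimal plans are linear with $\|D\|^2\le 2d$. There is also a prior on the family under which every decision procedure has expected lifetime loss, relative to the optimal plan, of at least*

$$\Big(\frac{3(d-1)}{8\mu}+o(1)\Big)\log\frac1{1-\beta}\qquad\text{as }\beta\to1 .$$

On this family, with $H_0=0$ and $M_0=\gamma=1$, bound (6) matches Theorem 3 up to an absolute constant as $\beta\to1$.

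### Feedback rules and full rationality

Let $z_t$ be a bounded vector of observed shocks. Say that the agent *uses $L$ lags* if

$$w_t=(1,\ x_t,\dots,x_{t-L+1},\ z_t,\dots,z_{t-L+1}),$$

with presample values zero and $\sigma^{-2}=O(L)$. A *linear feedback rule* is

$$\tilde x_{t+1}=g+F\tilde x_t+Nz_t . \tag{7}$$

The solution of a linearized rational expectations model has this form.

**Corollary 1.** *In Theorem 2 let $\mu>0$. Let (7) generate a feasible plan, with $\|F^j\|=O(\theta^j)$ for some $\theta\in(0,1)$. If the agent uses $L\ge\log(1-\beta)/\log\theta$ lags, then, holding the other constants fixed,*

$$U(\tilde x)-U(x)\le O\Big(L\log\frac2{1-\beta}\Big).$$

The smallest such $L$ gives a squared logarithm. When the optimal policy is itself such a rule, this bounds the loss relative to full rationality. When it is only close to a linear plan, the additional loss is of second order.

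**Corollary 2.** *In Theorem 2 let $\mu>0$, let shocks be random, and let the agent's selections be measurable. Suppose the optimal plan $x^*$ satisfies the Euler equations $E_t[\partial_yr_t+\beta\partial_xr_{t+1}]=0$. Suppose a feasible linear plan with nonrandom $D$ has $E|\tilde x_t-x_t^*|^2\le\varepsilon^2$ for all $t$. Suppose the gradients of the $r_t$ are uniformly bounded and $\kappa$-Lipschitz on the segments joining these two plans. Then*

$$(1-\beta)E[U(x^*)-U(x)]\le\kappa\varepsilon^2+(1-\beta)\Big(\frac{\Psi_\beta}\mu+\frac\mu4\|D\|^2\Big).$$

### The long run

Now fix $\beta$. Let $\Gamma_\tau$ be the gain in continuation utility, discounted to date $\tau$, from abandoning learning at $\tau$ and following (7) from $x_\tau$ onward.

**Theorem 4.** *Let Assumption A hold, let the agent use $L$ lags, and let (7) be feasible from $x_\tau$ at every date $\tau$. Consider either*

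*(a) any path of error-correcting SP learning, or*

*(b) any path of ordinary least-squares SP learning ($\gamma=0$, no cap) on which $H_t$ converges.*

*Then $\bar e=\sup_t|e_t|$ is finite, with $\bar e\le2B$ in case (a), and*

$$\limsup_{T\to\infty}\frac1T\sum_{\tau<T}\Gamma_\tau\le\frac{\bar e\,\ell\,\beta^{L+1}}{1-\beta}\min\{1,\|F^L\|\}.$$

Part (b) gives a welfare property to the restricted perceptions equilibria that such an agent reaches, however far they lie from a steady state.

## 5. Euler equations and other learning rules

With smooth payoffs and interior choices,

$$\beta e_t=\partial_yr_t(x_t,x_{t+1})+\beta\,\partial_xr_{t+1}(x_{t+1},x_{t+2}),$$

which is the Euler residual. Thus $\Phi_T$ is an unscaled version of the orthogonality statistics of Hall (JPE, 1978) and den Haan and Marcet (REStud, 1994).

Theorem 1 applies to any interior path with bounded gradients, including one produced by Euler-equation learning: set $q_t=-\partial_yr_t/\beta$. Santos (*Econometrica*, 2000) bounds the loss relative to the optimum by the size of the Euler residuals. Theorem 1 bounds the loss relative to linear plans by their explained part alone.

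The choice of regressors and the updating rule both matter.

**Proposition 1.** *There are problems satisfying Assumption A in which:*

*(a) least-squares learning that omits the agent's own stock converges almost surely, yet loses a positive amount per period against a constant plan;*

*(b) least-squares learning that includes her stock but has $\gamma=0$ loses order $1/(1-\beta)$ against a constant plan, on a shock path that depends on $\beta$.*

In the example for (a), the stock has no causal effect on its shadow price, and a longer planning horizon would not help. The stock belongs in the regression because it records the occasions on which the agent acted on her forecast.

## 6. Example: SP learning in a Crusoe economy

Take Evans and McGough's economy with young and old trees. Replace quadratic utility of consumption by logarithmic utility, and require plantings $s_t$ to lie in $[0,\bar s]$:

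$$U=\sum_t\beta^t\big(\log c_t-\psi s_{t-1}^2\big),\qquad c_t=A_1s_{t-1}+A_2s_{t-2}+z_t-s_t .$$

Here $A_1,A_2,\psi>0$, and $z_t$ is any sequence in $[\underline z,\bar z]$ with $\underline z>0$.

The state is $x_t=(s_{t-1},s_{t-2})$. Set $r_t=-\infty$ unless $y_2=x_1$ and consumption is positive. Choose $0<\delta<\underline z/(A_1+2A_2)$ and

$$Y=[0,\bar s]\times[-\delta,\bar s+\delta],\qquad X=Y+[-\delta,\delta]^2 .$$

From any $x\in X$, the choice $y=(0,x_1)$ keeps consumption bounded away from zero. So Assumption A holds.

On feasible plans, $\|x\|_\beta^2$ equals $(1+\beta)\sum_t\beta^ts_{t-1}^2$ plus a constant. Hence the problem has curvature $\mu=\psi$. Bound (6) applies however often the constraints bind and whatever the weather does.

## 7. Example: SP learning in a Ramsey model and a competitive industry

### The Ramsey model

Let

$$r_t(k,k')=u\big(z_tf(k)+(1-\nu)k-k'\big),$$

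with depreciation $\nu\in[0,1]$ and $z_t\in[\underline z,\bar z]$, $\underline z>0$. Both $u$ and $f$ are twice continuously differentiable on $(0,\infty)$, with positive first derivatives, negative second derivatives and infinite slope at zero. Let $f(0)=0$. Extend $u$ by its limit at zero and by $-\infty$ below zero.

Take $Y=[\underline k,\bar k]$, with $\underline k>0$ small enough that $\underline zf(\underline k/2)>\underline k$. Take $X=[\underline k/2,\ \bar k+\underline k/2]$. Then Assumption A holds.

The Hessian of $r_t$ is a negative semidefinite matrix plus $u'z_tf''$ in the $(k,k)$ entry. If $\bar c$ bounds consumption, the problem therefore has curvature

$$\mu=u'(\bar c)\,\underline z\,\min_X|f''|>0 .$$

A representative household facing competitive factor prices solves the same condition (1). It also computes the same shadow price,

$$\lambda_t=\big(1-\nu+z_tf'(k_t)\big)u'(c_t).$$

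So the market path under error-correcting SP learning is a learning path for the planner's problem. By Corollary 1, households that use logarithmically many lags attain at least the welfare of the linearized rational expectations solution, less a squared logarithm. This holds whenever that solution is stable and feasible. Shocks need not be small.

### A competitive industry

Finitely many firms share the discount factor $\beta$. Firm $i$ chooses its stock and an output vector $o^i$ in a compact convex set. Its cost $C_t^i(x,y,o)$ is convex and lower semicontinuous. Consumers' gross surplus $W_t$ is concave and continuously differentiable, and the price is $p_t=\nabla W_t(\sum_io_t^i)$. Firm $i$'s payoff is

$$r_t^i(x,y)=\max_o\{p_t\cdot o-C_t^i(x,y,o)\}.$$

Firms may differ in technology, regressors, gains and initial beliefs. Each $w_t^i$ is determined before the market opens.

**Corollary 3.** *Suppose each firm satisfies Assumption A uniformly over possible prices and uses error-correcting SP learning. Then a temporary equilibrium exists at every date. Consider any feasible allocation in which each firm's stock follows a linear plan. Its discounted total surplus exceeds the market's by at most the sum of the firms' bounds (5). If every $C_t^i-\frac\mu2|x|^2$ is convex, with $\mu>0$, the same holds with (6).*

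## 8. Conclusions

- In the concave problems studied here, an SP learner can act well without a correct model of her shadow price. With error correction and a cap, her regressors determine a class of plans that she keeps up with on every path.
- Under curvature, her lifetime loss against that class has the best possible worst-case order.
- The guarantee carries over to welfare in the Ramsey economy and to total surplus in a competitive industry.

Unbounded stocks and learning about the current period's technology are not covered. It also remains open whether ordinary least squares has the property in Theorem 4 under stationary shocks when its estimates fail to converge.

## Appendix: Proofs

### Preliminaries

Conditions (1)–(2) give, for all $(x,y)\in X\times Y$,

$$r_t(x,y)-r_t(x_t,x_{t+1})\le\lambda_t\cdot(x-x_t)-\beta q_t\cdot(y-x_{t+1}). \tag{8}$$

Assumption A.1 gives $v_y(q)\ge\delta|q|$ for $y\in Y$. For each $x\in X$, use in (8) a $y$ with $r_t(x,y)\ge0$. This yields

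$$\delta|\lambda_t|\le v_{x_t}(\lambda_t)\le\bar r+\beta\max_{y\in Y}q_t\cdot(x_{t+1}-y). \tag{9}$$

Also, (1) implies $r_t(x_t,x_{t+1})\ge-\ell|q_t|$. Bounded forecasts therefore give bounded shadow prices and a feasible plan.

### Proof of Theorem 1

Let $\tilde x$ be any feasible plan and put $\Delta_t=\tilde x_{t+1}-x_{t+1}$. Evaluate (8) at $(\tilde x_t,\tilde x_{t+1})$, multiply by $\beta^t$ and sum. Since $\tilde x_0=x_0$,

$$U(\tilde x)-U(x)\le\sum_t\beta^{t+1}e_t\cdot\Delta_t . \tag{10}$$

Apply (10) to the plan $(1-s)x+s\tilde x$. By curvature, its utility is at least

$$(1-s)U(x)+sU(\tilde x)+\tfrac\mu2s(1-s)\|\tilde x-x\|_\beta^2 .$$

Subtract $U(x)$, divide by $s$ and let $s\downarrow0$:

$$U(\tilde x)-U(x)\le\sum_t\beta^{t+1}\Big(e_t\cdot\Delta_t-\frac\mu2|\Delta_t|^2\Big). \tag{11}$$

For any matrix $D$,

$$\sum_{t\le T}e_t\cdot D\phi_t=\operatorname{tr}\big[(G_TS_T^{-1/2})(DS_T^{1/2})'\big]\le\frac{\Phi_T}{2\eta}+\frac\eta2\Big(\|D\|^2+\sum_{t\le T}|D\phi_t|^2\Big).$$

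Multiply by $(1-\beta)\beta^{T+1}$ and sum over $T$:

$$\sum_t\beta^{t+1}\Big(e_t\cdot D\phi_t-\frac\eta2|D\phi_t|^2\Big)\le\frac{\bar\Phi}{2\eta}+\frac\eta2\|D\|^2 . \tag{12}$$

Combine (11) and (12) with $\Delta_t=D\phi_t$. ∎

### Proof of Theorem 2

**Step 1: the rule is well defined.** The correspondence $y\mapsto\{q:v_y(q)\le M_t\}$ has a closed graph and nonempty, convex, uniformly bounded values. It is also lower hemicontinuous. Indeed, if $v_y(q)\le M_t$ and $y_k\to y$, then $qM_t/\max\{M_t,v_{y_k}(q)\}$ is admissible at $y_k$ and tends to $q$. By the maximum theorem, $q_t(\cdot)$ is continuous.

The correspondence

$$y\mapsto\arg\max_{\hat y\in Y}\{r_t(x_t,\hat y)+\beta q_t(y)\cdot\hat y\}$$

has nonempty convex values and a closed graph. Kakutani's theorem gives a solution of (1). The function in (2) is finite and concave on $X$, and $x_t$ is interior to $X$. Hence $\lambda_t$ exists.

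**Step 2: shadow prices are bounded.** For $y\in Y$ with $y\ne x_{t+1}$, the point $y+\delta(y-x_{t+1})/|y-x_{t+1}|$ lies in $X$. The cap therefore implies

$$\Big(1+\frac\delta{|y-x_{t+1}|}\Big)\,q_t\cdot(x_{t+1}-y)\le M_t,\qquad\text{so}\qquad q_t\cdot(x_{t+1}-y)\le\frac{\ell}{\ell+\delta}M_t .$$

If $M_t\le\bar M$, then (9) gives

$$v_{x_t}(\lambda_t)\le\bar r+\frac\ell{\ell+\delta}\bar M\le\bar M .$$

By induction, $M_t\le\bar M$ for all $t$. Thus $|q_t|\le B$, $|\lambda_t|\le B$ and $|e_t|\le2B$, and the plan is feasible.

**Step 3: a recursion for $\Phi$.** Define

$$P_t=G_tS_t^{-1},\qquad b_t=P_{t-1}\phi_t,\qquad \hat b_t=P_{t-2}\phi_t,$$

$$h_t=\phi_t'S_{t-1}^{-1}\phi_t\le1,\qquad a_t=\phi_t'S_t^{-1}\phi_t=\frac{h_t}{1+h_t}\le\frac12 .$$

Set $a$, $b$, $P$ and $\Phi$ to zero at negative dates. The Sherman–Morrison formula gives

$$\Phi_t-\Phi_{t-1}=a_t|e_t|^2+(1-a_t)\big(2e_t\cdot b_t-|b_t|^2\big), \tag{13}$$

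$$P_t-P_{t-1}=(e_t-b_t)\phi_t'S_t^{-1}. \tag{14}$$

Since $\det S_t=(1+h_t)\det S_{t-1}$ and $S_T\preceq(T+2)I$,

$$\sum_{t\le T}a_t\le\sum_{t\le T}\log(1+h_t)=\log\det S_T\le d\log(T+2). \tag{15}$$

The agent acts on $\hat b_t$, whereas (13) involves $b_t$. By (14) and Cauchy–Schwarz,

$$|b_t-\hat b_t|\le(2B+|b_{t-1}|)\sqrt{a_{t-1}h_t}.$$

Also $(1-a_t)\sqrt{h_t}\le\sqrt{a_t}$. Hence

$$\begin{aligned}2(1-a_t)\,e_t\cdot(b_t-\hat b_t)&\le4B(2B+|b_{t-1}|)\sqrt{a_{t-1}a_t}\\&\le4B^2a_{t-1}+8B^2a_t+a_{t-1}|b_{t-1}|^2 .\end{aligned}$$

Now sum (13) over $t\le T$. Each term $a_t|b_t|^2$ is absorbed by $-(1-a_t)|b_t|^2$, because $a_t\le1/2$. Therefore

$$\Phi_T\le16B^2\sum_{t\le T}a_t+2\sum_{t\le T}(1-a_t)\,e_t\cdot\hat b_t . \tag{16}$$

**Step 4: errors cannot repeat the fitted bias.** By (3),

$$H_t\phi_t=\hat\lambda_t+\gamma(t+1)\hat b_t,$$

where $\hat\lambda_t$ is the least-squares forecast. Put $\omega_t=1-M_t/M_{t+2}$ and $\lambda^\circ=(1-\omega_t)\lambda_{t+1}$.

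Since $v_{x_{t+1}}(\lambda_{t+1})\le M_{t+2}$, the point $\lambda^\circ$ lies in the convex set onto which $H_t\phi_t$ was projected. Thus $(H_t\phi_t-q_t)\cdot(\lambda^\circ-q_t)\le0$. It follows that

$$\gamma(t+1)\,\hat b_t\cdot(\lambda^\circ-q_t)\le(q_t-\hat\lambda_t)\cdot(\lambda^\circ-q_t)\le\tfrac14|\lambda^\circ-\hat\lambda_t|^2\le\tfrac12\big(B^2+|\hat\lambda_t|^2\big).$$

Because $e_t=\lambda^\circ-q_t+\omega_t\lambda_{t+1}$,

$$e_t\cdot\hat b_t\le\frac{B^2+|\hat\lambda_t|^2}{2\gamma(t+1)}+B\omega_t|\hat b_t| . \tag{17}$$

To bound $\hat\lambda_t$, let $Z=[H_0,\lambda_1,\dots,\lambda_{t-1}]$ and $V=[I,\phi_0,\dots,\phi_{t-2}]$. Then $VV'=S_{t-2}$ and $\hat\lambda_t=ZV'S_{t-2}^{-1}\phi_t$. Since $S_t\preceq S_{t-2}+2I\preceq3S_{t-2}$,

$$|\hat\lambda_t|^2\le\|Z\|^2\,\phi_t'S_{t-2}^{-1}\phi_t\le3(t+1)B^2a_t .$$

We also have

$$|\hat b_t|\le\sqrt{\Phi_{t-2}},\qquad\sum_t\omega_t\le\sum_t\log\frac{M_{t+2}}{M_t}\le2\Omega,\qquad\sum_{t\le T}\frac1{t+1}\le2\log(T+2).$$

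**Step 5: conclusion.** The right side of (17) is nonnegative, so it also bounds $(1-a_t)e_t\cdot\hat b_t$. Let $\Phi^*=\max_{t\le T}\Phi_t$. Apply (16) at the maximizing date and use (15) and Step 4:

$$\Phi^*\le(16+5/\gamma)B^2d\log(T+2)+4B\Omega\sqrt{\Phi^*}.$$

The last term is at most $\Phi^*/2+8B^2\Omega^2$. Hence $\Phi_T\le\Psi(T+2)$.

Under the weights $(1-\beta)\beta^T$, the mean of $T+2$ is at most $2/(1-\beta)$. Jensen's inequality gives $\bar\Phi\le\Psi_\beta$.

Theorem 1 with $\eta=\mu/2$ now gives (6). For (5), take $\mu=0$, use $\|\tilde x-x\|_\beta^2\le\ell^2/(1-\beta)$, and minimize over $\eta$. ∎

### Proof of Theorem 3

Let $Y=[-1,1]$, $X=[-2,2]$, $x_0=0$ and

$$r_t(x,y)=4+z_tx-\tfrac\mu2x^2,\qquad z_t\in\{-1,1\}.$$

Then $0\le r_t\le6$. There are $J=d-1$ seasons. Let $w_t$ be the indicator vector of the season $j(t)=t\bmod J$, and let $\sigma^2=1/2$.

Set $z_0=1$. Given $m\in[-\frac12,\frac12]^J$, the shocks $z_{t+1}$ are independent with means $\mu m_{j(t)}$. The optimal plan is $x_{t+1}^*=m_{j(t)}$. It is linear, with $\|D\|^2\le2(1+J/4)\le2d$. Any procedure has expected loss

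$$\frac\mu2\sum_t\beta^{t+1}E\big(x_{t+1}-m_{j(t)}\big)^2 .$$

I use the van Trees inequality (Gill and Levit, *Bernoulli*, 1995). Consider a smooth one-parameter model and an absolutely continuous prior density that vanishes at the ends of its interval. Every estimator then has Bayes mean squared error at least $1/(E\,\mathcal I+\mathcal I_0)$, where $\mathcal I$ and $\mathcal I_0$ are the Fisher informations of the sample and the prior.

Give the $m_j$ independent densities $2\cos^2(\pi m_j)$, for which $\mathcal I_0=4\pi^2$. One observation has information $\mu^2/(1-\mu^2m_j^2)\le4\mu^2/3$. At date $t$ there are $\lfloor t/J\rfloor$ observations on $m_{j(t)}$. The other observations are independent of these and of $m_{j(t)}$, so we may condition on them. The loss is therefore at least

$$\frac\mu2\sum_t\frac{\beta^{t+1}}{4\mu^2t/(3J)+4\pi^2}=\Big(\frac{3J}{8\mu}+o(1)\Big)\log\frac1{1-\beta}.\qquad∎$$

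### Proof of Corollary 1

Define $K$ by $Kw_t=\sum_{i<L}F^i(g+Nz_{t-i})$. Then $\|K\|=O(1)$, so the associated matrix has $\|D\|^2=O(L)$. Also $d=O(L)$.

Let $\rho_t=\tilde x_{t+1}-Kw_t$. For $t\ge L-1$ it equals $F^L\tilde x_{t+1-L}$. For smaller $t$ it equals $F^{t+1}x_0-\sum_{i=t+1}^{L-1}F^ig$. Hence $|\rho_t|=O(\theta^{\min\{t+1,L\}})$. Since $\theta^L\le1-\beta$,

$$\sum_t\beta^t\big(|\rho_t|+|\rho_t|^2\big)=O(1).$$

Now $\Delta_t=D\phi_t+\rho_t$, so $|\Delta_t|^2\ge\frac12|D\phi_t|^2-|\rho_t|^2$. Thus

$$e_t\cdot\Delta_t-\tfrac\mu2|\Delta_t|^2\le e_t\cdot D\phi_t-\tfrac\mu4|D\phi_t|^2+2B|\rho_t|+\tfrac\mu2|\rho_t|^2 .$$

Apply (11), then (12) with $\eta=\mu/2$, and use $\bar\Phi\le\Psi_\beta$. ∎

### Proof of Corollary 2

Put $\xi_t=\tilde x_t-x_t^*$. With derivatives evaluated along $x^*$,

$$r_t(\tilde x_t,\tilde x_{t+1})\ge r_t(x_t^*,x_{t+1}^*)+\partial_xr_t\cdot\xi_t+\partial_yr_t\cdot\xi_{t+1}-\tfrac\kappa2\big(|\xi_t|^2+|\xi_{t+1}|^2\big).$$

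We have $\xi_0=0$, and $\xi_{t+1}$ is known at $t$. By the Euler equations, the discounted sum of the linear terms has mean zero. So $E[U(x^*)-U(\tilde x)]\le\kappa\varepsilon^2/(1-\beta)$. Add the expectation of (6). ∎

### Proof of Theorem 4

First, $G_T=o(T)$ in both cases. In case (a),

$$\|G_T\|^2\le(T+2)\Phi_T=O(T\log T).$$

In case (b), forecasts are bounded, so $\bar e<\infty$ by (9). The normal equations give

$$G_T=H_{T+2}-H_0+\sum_{t\le T}(H_{T+2}-H_t)\phi_t\phi_t' .$$

This is $o(T)$ because $H_t$ converges.

Let $\tilde x^\tau$ follow (7) from $x_\tau$. For $j<L$,

$$\tilde x^\tau_{\tau+j+1}=F^{j+1}x_\tau+\sum_{i=0}^jF^i(g+Nz_{\tau+j-i}).$$

This is linear in $w_{\tau+j}$, with coefficients that depend only on $j$.

For $j\ge L$ and $t=\tau+j$, the vector $\tilde x^\tau_{t+1}$ differs from

$$F^Lx_0+\sum_{i<L}F^i(g+Nz_{t-i})$$

by $F^L(\tilde x^\tau_{t+1-L}-x_0)$, which has norm at most $\ell\|F^L\|$. It also differs from $x_{t+1}$ by at most $\ell$. Use the approximation with the smaller bound. Then

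$$\tilde x^\tau_{\tau+j+1}-x_{\tau+j+1}=D_j\phi_{\tau+j}+\rho_{\tau,j},$$

where the $D_j$ take finitely many values, $\rho_{\tau,j}=0$ for $j<L$, and $|\rho_{\tau,j}|\le\ell\min\{1,\|F^L\|\}$ otherwise.

Apply (10) from each date $\tau<T$ and average:

$$\frac1T\sum_{\tau<T}\Gamma_\tau\le\sum_j\beta^{j+1}\frac{\operatorname{tr}\big[(G_{T+j-1}-G_{j-1})D_j'\big]}T+\frac{\bar e\,\ell\,\beta^{L+1}}{1-\beta}\min\{1,\|F^L\|\}.$$

Each fraction in the series tends to zero and is bounded in absolute value by $\bar e\max_j\|D_j\|$. Dominated convergence completes the proof. ∎

### Proof of Proposition 1

In both parts $Y=[0,1]$, $X=[-1,2]$ and $x_0=0$. Additive constants in payoffs are omitted.

(a) Let $\zeta_t$ be independent and uniform on $\{-1,0,1\}$. Let $z_{t+1}$ equal $-8$, $0$ or $-1$ according as $\zeta_t$ is $-1$, $0$ or $1$. Take $r_t=z_tx$, so that $\lambda_t=z_t$.

By the strong law of large numbers, the regression of $\lambda_{t+1}$ on $(1,\zeta_t)$ converges to $-3+3.5\,\zeta_t$. Eventually the agent chooses $x_{t+1}=1$ when $\zeta_t=1$, and zero otherwise. Her average payoff tends to $-1/3$, while the plan that stays at zero earns zero.

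(b) Let $w_t=1$, $H_0=0$, $T_0=\lfloor1/(1-\beta)\rfloor$ and

$$r_t(x,y)=\begin{cases}-y/100,&t\le T_0,\\ x-y/2,&T_0<t\le2T_0,\\0,&t>2T_0 .\end{cases}$$

As long as all past stocks are zero, the estimated coefficient on the stock is zero. The forecast, capped or not, then lies between zero and the sample mean of past shadow prices. It is zero for $t\le T_0$ and below $1/2$ for $t\le2T_0$.

By induction the agent chooses zero through date $2T_0$, so $U(x)=0$. The plan with $\tilde x_t=1$ for all $t\ge1$ has

$$(1-\beta)U(\tilde x)\to(1-e^{-1})\Big(\frac{e^{-1}}2-\frac1{100}\Big)>0 .\qquad∎$$

### Proof of Corollary 3

Apply Kakutani's theorem, as in Step 1, to the joint choices $(y^i,o^i)_i$. Prices and forecasts are continuous in these choices, so a temporary equilibrium exists.

For any alternative allocation, concavity of $W_t$ gives

$$W_t\Big(\sum_i\tilde o_t^i\Big)-W_t\Big(\sum_io_t^i\Big)\le p_t\cdot\sum_i(\tilde o_t^i-o_t^i).$$

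Subtracting costs, the gain in surplus at date $t$ is at most

$$\sum_i\big[r_t^i(\tilde x_t^i,\tilde x_{t+1}^i)-r_t^i(x_t^i,x_{t+1}^i)\big].$$

Theorem 2 holds for every sequence of payoffs, including the one generated by equilibrium prices. If $C_t^i-\frac\mu2|x|^2$ is convex, then $r_t^i+\frac\mu2|x|^2$ is concave, so each firm's problem has curvature $\mu$. Discounting and summing gives both claims. ∎
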